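# Weight decay to ridges: A depth–width law for hidden Lyapunov exponents at decision boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained deep classifiers are observed to stretch their inputs most strongly along the decision boundary, where the finite-time maximum Lyapunov exponent (FTMLE) of the hidden layers forms a ridge. We prove that cross-entropy with ordinary weight decay forces this ridge, and we determine the layer by which it must appear. We consider tanh networks with $K$ hidden layers of width $N$, weight decay $\gamma\to0$, and any number of classes with smooth boundaries and low label noise. If $N\ge\gamma^{-2/(K+3)}$, every network whose objective is within a constant factor of the minimum has FTMLE $\log(1/\gamma)/(K+3)+O(1)$ at every layer, on all but an arbitrarily small fraction of the boundary. Beyond the layer

$$k_\star=\frac{(K+3)\log N}{2\log(1/\gamma)},$$

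these values form a ridge whose width decays exponentially with depth. The leading singular direction becomes normal to the boundary, and a spectral gap opens. Narrower networks of polynomial width have a ridge from the second layer on. The threshold $k_\star$ is sharp: for a flat symmetric boundary we determine the form of all global minimizers, and their FTMLE is asymptotically constant in space before $k_\star$. The main tool is an inequality, valid for all weights, that bounds the integral of the *squared* hidden expansion by the *first* power of the product of the layer norms.

## 1 Introduction

The loss of a classifier is computed from its output alone. It does not ask any hidden layer to be more sensitive at the class boundary than elsewhere. A network could amplify all inputs equally and leave the decision to its readout. Yet the boundary is often plainly visible in the sensitivity of the hidden layers. We ask why optimization puts it there, and how far toward the input it can be seen.

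The question has a dynamical form. With depth as time, the logarithmic growth rate of an input perturbation is a finite-time Lyapunov exponent. Storm et al. (2024) computed this field in trained tanh networks and found ridges along the decision boundary. The ridges sharpened with depth and faded with width. The stretching direction became normal to them, and the two leading singular values separated exponentially. Kuehn and Wöhrer (2026) found similar ridges in neural ODEs. Following an idea of Amari and Wu (1999), Zavatone-Veth et al. (2023) showed numerically that learned representations magnify volume near boundaries, with a contrast that grows with depth.

Theory has covered parts of this picture. Bonnasse-Gahot and Nadal (2025) derive expansion near boundaries for the Fisher metric of an optimal noisy code in a high signal-to-noise limit. Panahi, Nazerian and Pezeshki (2026), whose work is our starting point, compute the probability and logit FTMLE for Gaussian classes. For the hidden representation, they show that a correct classifier need not have a ridge on its boundary. They obtain a ridge under pointwise conditions on the hidden Jacobian, which they encourage with additional penalties. This leaves open whether a standard objective produces the ridge unaided.

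A separate literature studies norm control. Weak regularization selects large normalized margins in homogeneous networks (Wei et al., 2019). Comparison with a narrow chain of layers, together with the arithmetic–geometric mean inequality, shows that deep ReLU networks of small norm have many nearly low-rank layers (Timor et al., 2023; Jacot, 2023). We borrow that comparison. We also use layerwise peeling of norms (Neyshabur et al., 2015) and the integration by parts behind composition theorems in $W^{2,1}$ (Bourdaud, 1991). Nakhleh and Nowak (2026) study related restrictions on deep norm-controlled function classes. These works do not compare hidden expansion on the boundary with expansion away from it.

We make this comparison in three steps. First, every tanh network has a limited total squared expansion along any line (Theorem 3.1). Second, a network whose loss is nearly the smallest possible for its norm must expand at nearly the maximal rate, at every layer, along most of the boundary. The limit on total expansion then confines this rate to a thin set (Theorem 4.2). Third, weight decay selects such networks for every smooth boundary. This gives the main result, Theorem 5.3. It assumes nothing about the structure of the trained weights or their Jacobians, and it does not require the boundary to be exactly representable.

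Section 2 fixes the setting, and Sections 3–5 carry out the three steps. Section 6 proves sharpness, and Section 7 concludes. All proofs are in the appendices.

## 2 Mathematical framework

**Deep classifiers as dynamical systems.** Let $d,K,M\ge2$ and $L=K+1$. The network is

$$h_0(x)=x\in\mathbb R^d,\qquad h_k=\tanh(W_kh_{k-1}+b_k)\in\mathbb R^{N_k}\quad(1\le k\le K),$$

with logits $h_L=\ell=W_Lh_K+b_L\in\mathbb R^M$ and probabilities $p=\operatorname{softmax}(\ell)$. The vector $\theta\in\mathbb R^{d_\theta}$ collects all weights and biases. Put

$$s_k=\|W_k\|_F,\qquad P_k=s_1\cdots s_k,\qquad P_0=1,\qquad s=s(\theta)=\|\theta\|/\sqrt L .$$

Then $P_L\le s^L$. We assume $P_L>0$ whenever we divide by these norms, since otherwise the output is constant.

**Expansion and FTMLE.** For $1\le k\le L$, let

$$\Lambda_k(x)=\sigma_1(Dh_k(x)),\qquad \lambda_k(x)=\frac1k\log\Lambda_k(x),$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Because $|\tanh'|\le1$, the ratio $\Lambda_k(x)/P_k$ is at most $1$ and is nonincreasing in $k$. The length scale that will govern the ridge is

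$$\omega_k=\min_{1\le j\le\min(k,K)}\frac{\sqrt{N_j}}{P_j}.$$

A segment of length $\omega_k$, stretched at the maximal rate, reaches the size of a state space $[-1,1]^{N_j}$ by layer $k$.

### 2.1 Statistical and geometric setting

Write $\eta_i(x)=\mathbb P(Y=i\mid X=x)$. The risk and the training objective are

$$R(\theta)=\mathbb E[-\log p_Y(X)],\qquad \mathcal J_\gamma(\theta)=R(\theta)+\gamma\|\theta\|^2 .$$

For $\gamma>0$ the minimum of $\mathcal J_\gamma$ is attained.

**Assumption 2.1 (Smooth classes).** The input $X$ has a bounded density supported in a closed ball $\Omega$ centered at the origin. There are scores $g_1,\dots,g_M\in C^\infty(\mathbb R^d)$, with maximizing index $y^\star(x)$ and gap $\Delta(x)$ between the two largest scores, such that the following hold.

1. $\mathbb P(\Delta(X)\le t)\le Ct$ for all $t>0$.
2. The label $y^\star(x)$ maximizes $\eta_i(x)$. For some $\alpha\in(0,\infty]$, we have $\eta_j\le\exp(-\alpha(g_{y^\star}-g_j))$ for all $j\ne y^\star$.
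3. The boundary patch $\Gamma$ is the image of a smooth embedding $\phi:[0,1]^{d-1}\to\mathbb R^d$, with unit normal $n$. For some $t_0>0$, the map $(x,t)\mapsto x+tn(x)$ is a diffeomorphism from $\Gamma\times[-t_0,t_0]$ onto a tube where the density is bounded below by a positive constant. In this tube $y^\star=1$ for $t>0$ and $y^\star=2$ for $t<0$.

**Remark 2.2 (Scope).** Condition 1 holds if $\nabla(g_i-g_j)\neq0$ wherever $g_i=g_j$ in $\Omega$. Condition 2 covers noiseless labels ($\alpha=\infty$) and the posteriors $\operatorname{softmax}(\alpha g)$. Up to relabeling, finitely many patches cover any compact part of a smooth facet near which the density is bounded below. The classes may therefore be curved or disconnected, and may meet in junctions.

Assumption 2.1 is in force except in Theorem 6.2. Constants $c,C>0$ may depend on the law of $X$, the scores and the tube. Other dependencies are stated. Fractions of $\Gamma$ are measured by surface area.

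**Definition 2.3 (Normal ridge of width $\varepsilon$).** Layer $k$ has a ridge of width $\varepsilon$ at $x\in\Gamma$ if $t\mapsto\Lambda_k(x+tn)$ has a strict local maximum at some $|t_\ast|\le\varepsilon$, and

$$\int_{-t_0}^{t_0}\Lambda_k(x+tn)^2\,dt\le\varepsilon\,\Lambda_k(x+t_\ast n)^2 .$$

Panahi et al. require a strict maximum exactly on the boundary, of any prominence. We allow a displacement $\varepsilon$ and require concentration. The expansion can exceed $\kappa$ times its peak value only on a set of offsets of length at most $\varepsilon/\kappa^2$.

## 3 Arbitrary weights: the expansion budget

For a $C^2$ curve or scalar function $\zeta$ on $[a,b]$, let

$$V(\zeta)=|\zeta'(a)|+|\zeta'(b)|+\int_a^b|\zeta''|\,dt .$$

A unit-speed segment has $V=2$, whatever its length.

**Theorem 3.1 (Expansion budget).** *For every network, every $C^2$ curve $\zeta$ in $\mathbb R^d$ and every $1\le k\le L$,*

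$$\int_a^b|(h_k\circ\zeta)'|^2\,dt\le\tfrac23V(\zeta)\,\omega_kP_k^2 .\tag{3.1}$$

*In particular, for $k\le K$ and every unit vector $u$,*

$$\int_{\mathbb R}|Dh_k(x+tu)u|^2\,dt\le\tfrac43\sqrt{N_k}\,P_k .\tag{3.2}$$

*Moreover, $\int_\Omega\Lambda_k^2\,dx\le C\omega_kP_k^2$ for all $k\le L$.*

The integrand in (3.2) can be as large as $P_k^2$, but its integral is only linear in $P_k$. The constant $4/3$ does not depend on depth. It is attained at $k=1$ by identical neurons aligned with $u$.

**Theorem 3.2 (Ridge criterion).** *For each $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. For any network and any $1\le k\le L$, put*

$$\varepsilon=C\left(R+(RP_L)^2\,\omega_k\right).$$

*If $\varepsilon\le t_0$, then layer $k$ has a ridge of width $\varepsilon$ on a fraction at least $1-\delta$ of $\Gamma$.*

The criterion involves only the risk, the layer norms and the widths. It applies however the network was obtained.

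## 4 Moving forward in depth: efficient classifiers

Lemma A.1 shows that every network obeys

$$R(\theta)\ge c\min(1,s^{-L}).\tag{4.1}$$

We single out the networks that attain this order.

**Definition 4.1 (Efficiency).** A network is $A$-efficient if $R(\theta)\le A\,s(\theta)^{-L}$.

**Theorem 4.2 (Hidden Lyapunov spectrum).** *For $A\ge1$ and $\delta\in(0,1)$ there is $C=C(A,\delta)$, independent of depth and widths, such that the following holds. Let the network be $A$-efficient with $s\ge C$, and let $1\le k\le L$. Then*

$$|\log P_k-k\log s|\le C\sqrt k ,\tag{4.2}$$

*and, with probability at least $1-\delta$ over $X$,*

$$\Lambda_k(X)\le C\sqrt{\omega_k}\,P_k .\tag{4.3}$$

*At every $x$ in a fraction at least $1-\delta$ of $\Gamma$:*

1. *(Height.) The learned decision boundary meets the normal through $x$ at a point $x'$ with $|x-x'|\le Cs^{-L}$. At both points $P_k/C\le\Lambda_k\le P_k$, so $\lambda_k=\log s+O(k^{-1/2})$.*
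2. *(Direction and gap.) Every leading right singular vector $v$ of $Dh_k(x)$ satisfies $\sin\angle(v,n)\le C\sqrt{\omega_k}$. Also $\sigma_2(Dh_k(x))\le C\sqrt{\omega_k}\,\sigma_1(Dh_k(x))$.*
3. *(Localization.) If $C\omega_k\le t_0$, layer $k$ has a ridge of width $C\omega_k$ at $x$.*

Thus expansion on the boundary is within a constant of its supremum over $\mathbb R^d$. At constant width $N$, hidden expansion on the boundary exceeds that at a typical input by a factor of at least $N^{-1/4}s^{k/2}e^{-O(\sqrt k)}$. The same lower bound holds for $\sigma_1/\sigma_2$. This factor grows exponentially with depth and decreases with width, in line with the observations of Storm et al.

## 5 Training with weight decay

### 5.1 Minimizers are efficient

Let $q=M(M-1)/2$. The next result shows that the order in (4.1) is attainable for every smooth boundary.

**Proposition 5.1 (Comparison network).** *There are a constant $A_0$ and a function $H\ge1$ on $(0,1)$, with $H(\varepsilon)\le C_\kappa\varepsilon^{-\kappa}$ for every $\kappa>0$, that have the following property. Given $s\ge2$, put $\bar s=\min(s,\sqrt{N_1})$ and $T=\bar s\,s^K$. Suppose that*

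$$\bar s^2\ge A_0H(1/T),\qquad \alpha\ge T,\qquad N_k\ge q,\quad s\sqrt{N_k}\ge A_0\log T\quad(2\le k\le K).\tag{5.1}$$

*Then some $\theta^\circ$ satisfies $\|\theta^\circ\|^2\le Ls^2$ and $R(\theta^\circ)\le A_0q^{K/2}/T$.*

The first layer of $\theta^\circ$ approximates the scores to accuracy $1/T$ while losing only a constant factor of gain. The remaining layers amplify the score differences.

**Corollary 5.2 (Exact minimizers at any depth).** *Let $\theta$ minimize $\mathcal J_\gamma$ for some $\gamma>0$. If $s=s(\theta)\ge2$ satisfies $N_1\ge s^2$ and (5.1), then $\theta$ is $A_0q^{K/2}$-efficient.*

For two classes $q=1$. In that case Theorem 4.2 applies to such minimizers with constants independent of depth, widths and $\gamma$.

### 5.2 The depth–width law

We now fix $K$, give all hidden layers the same width $N=N(\gamma)$, and let $\gamma\to0$. Put

$$s_\gamma=\gamma^{-1/(K+3)},\qquad k_\star=\frac{\log\sqrt N}{\log s_\gamma}=\frac{(K+3)\log N}{2\log(1/\gamma)} .$$

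For a fixed $A'\ge1$, call $\theta$ a *near-minimizer* if $\mathcal J_\gamma(\theta)\le A'\min\mathcal J_\gamma$.

**Theorem 5.3 (Weight decay creates hidden ridges).** *Fix $K$, $A'$, $\delta\in(0,1)$ and $\nu>0$; constants may depend on these. Let $\gamma$ be sufficiently small, let $\alpha\ge1/\gamma$, and let $\theta$ be any near-minimizer.*

*(a) Suppose $N\ge s_\gamma^2$. Then $\theta$ is $C$-efficient, $s(\theta)\asymp s_\gamma$, and all conclusions of Theorem 4.2 hold, with*

$$\omega_k\asymp\sqrt N\,\gamma^{k/(K+3)}=s_\gamma^{\,k_\star-k}\qquad(1\le k\le K).$$

*In particular, for these $k$,*

$$\lambda_k(x)=\log s_\gamma+O(1)\quad\text{on a fraction }1-\delta\text{ of }\Gamma,$$

$$\lambda_k(X)\le\tfrac12\Big(1+\frac{k_\star}{k}\Big)\log s_\gamma+O(1)\quad\text{with probability }1-\delta .$$

*If $N=o(\gamma^{-2k/(K+3)})$, then on that fraction of $\Gamma$ layer $k$ has a ridge of vanishing width, its leading direction tends to the normal, and $\sigma_2/\sigma_1\to0$.*

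*(b) Suppose $\gamma^{-\nu}\le N<s_\gamma^2$. Then every layer $2\le k\le K$ has a ridge of width $C/\sqrt N$ on a fraction $1-\delta$ of $\Gamma$.*

The threshold is a saturation time. Weight decay sets the expansion per layer at $s_\gamma$, and $k_\star$ is the number of steps needed to stretch a unit length to the size $\sqrt N$ of the state space. After that time, maximal expansion can continue only on a thin set. The loss forces this set to contain most of the boundary.

### 5.3 Finite samples and noisy gradient flow

Let $\widehat{\mathcal J}_\gamma$ be the objective with $R$ replaced by its average $\widehat R$ over $m$ independent samples.

**Corollary 5.4 (Empirical training).** *Let $N\ge s_\gamma^2$, $\alpha\ge1/\gamma$ and $m\ge d_\theta/\gamma^2$. Let $\theta$ be either a near-minimizer of $\widehat{\mathcal J}_\gamma$, or a draw from the density proportional to $e^{-\beta\widehat{\mathcal J}_\gamma}$ with $\beta\ge\gamma^{-1}d_\theta\log d_\theta$. With probability tending to one as $\gamma\to0$, the conclusions of Theorem 5.3(a) hold for $\theta$.*

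This density is the stationary law of the noisy gradient flow $d\theta=-\nabla\widehat{\mathcal J}_\gamma\,dt+\sqrt{2/\beta}\,dB_t$.

## 6 Moving backward past the threshold: sharpness

### 6.1 Curved boundaries

Before $k_\star$, near-optimality does not determine the profile.

**Proposition 6.1 (Arbitrary early profiles).** *Let $M=2$ and $\alpha=\infty$. Fix $2\le k\le K$, and let $\gamma\to0$ with $N\gamma^{2k/(K+3)}\to\infty$. Let $g=g_1-g_2$ for any scores satisfying Assumption 2.1 for the given data. There are near-minimizers, with $A'$ depending on $g$ and $K$, for which $\Lambda_k/s_\gamma^k\to c|\nabla g|$ uniformly on $\Omega$.*

Noiseless data determine only the sign of $g$. For a circular boundary, $|\nabla g|$ can be any positive smooth function of the radius near the circle. The limiting FTMLE profile can therefore be flat or monotone, or have a valley on the boundary.

### 6.2 Exact minimizers for a flat boundary

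Let $M=2$, and encode the labels $1,2$ as $\widehat Y=+1,-1$. For a unit vector $n$, write $r(x)=n^\top x$ and $\bar x=x-2r(x)n$.

**Theorem 6.2 (Form of all global minimizers).** *Assume that $\mathbb E|X|<\infty$, that $r(X)\ne0$ almost surely, and that $(\bar X,-\widehat Y)$ has the law of $(X,\widehat Y)$. Assume $\log(\eta_1/\eta_2)\ge\alpha r$ on $\{r>0\}$ for some $\alpha\in(0,\infty]$. For any widths and any $\gamma>0$, let $\theta\ne0$ minimize $\mathcal J_\gamma$, with $\sqrt2P_L\le\alpha$.*

*Then all biases vanish. Up to sign changes of hidden neurons,*

$$W_k=s_k\,e_ke_{k-1}^\top,\qquad e_0=n,\qquad e_k=\mathbf 1/\sqrt{N_k}\ \ (1\le k\le K),\qquad e_L=(1,-1)^\top/\sqrt2 .$$

*For $k\le K$, the Jacobian $Dh_k$ has rank one and right singular vector $n$. The expansion $\Lambda_k$ is a strictly decreasing function of $|r|$, and*

$$\exp(-kr^2/\omega_k^2)\le\Lambda_k(x)/P_k\le\omega_k/|r| .\tag{6.1}$$

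*The condition $\sqrt2P_L\le\alpha$ is automatic for noiseless labels. For two equally likely Gaussian classes with means $\pm\mu\neq0$ and common spherical covariance, take $\alpha$ to be the slope of the log odds. The condition is then automatic once all widths are large enough, given $\gamma$ and $K$.*

Take $X$ uniform on $\Omega$ with noiseless labels $\operatorname{sign}r(X)$. Both Theorem 5.3 and Theorem 6.2 apply. If $N\gamma^{2k/(K+3)}\to\infty$, then (6.1) gives $\Lambda_k/P_k\to1$ uniformly on $\Omega$ for every global minimizer. So the threshold cannot be improved even for exact minimizers.

The Gaussian case is the centered binary model of Panahi et al. There, at large widths, every nonzero minimizer has a strict normal maximum exactly on the boundary at every hidden layer, although the peak may be shallow.

## 7 Conclusions

Hidden FTMLE ridges follow from minimizing cross-entropy with weight decay. A small loss at a small norm requires every layer to stretch across most of the boundary at nearly the maximal rate. Theorem 3.1 shows that a saturating network can sustain this rate only on a set of measure $O(\omega_k)$. Theorem 5.3 combines these facts into a depth–width law for arbitrary smooth classes, and Section 6 shows that its threshold is sharp. The fading of ridges at large width, which Storm et al. associate with the kernel regime, thus also occurs in fully optimized networks.

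The results have limits. They concern near-minimizers and the stationary law of noisy gradient flow. We do not prove that plain gradient descent reaches such networks, and the experiments of Storm et al. use a different loss. For curved boundaries we require label noise to be confined to a thin layer. We also do not exclude further ridges away from a curved boundary, although Theorem 3.1 bounds their total volume.

## Appendix A. Proofs for arbitrary weights

**Proof of Theorem 3.1.** For a scalar $f\in C^2[a,b]$, let $\mu_f$ be the measure with density $|f''|$ and with atoms $|f'(a)|$ and $|f'(b)|$ at the endpoints. Its total mass is $V(f)$. For $G\in C^1(\mathbb R)$, integration by parts gives

$$\int_a^bG'(f)f'^2\,dt=\big[G(f)f'\big]_a^b-\int_a^bG(f)f''\,dt\le\int|G(f)|\,d\mu_f .\tag{A.1}$$

Take $G=\tanh\cdot|\tanh|$, so that $G'=|\tanh''|$ and $|G|=1-\tanh'$. The chain rule and (A.1) give

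$$V(\tanh f)\le\int\tanh'(f)\,d\mu_f+\int_a^b|\tanh''(f)|f'^2\,dt\le V(f).\tag{A.2}$$

Next take $G=\tanh-\frac13\tanh^3$, so that $G'=(\tanh')^2$ and $|G|\le\frac23$. This gives

$$\int_a^b|(\tanh f)'|^2\,dt\le\tfrac23V(f).\tag{A.3}$$

We claim that $V(u^\top h_j\circ\zeta)\le|u|P_jV(\zeta)$ for all vectors $u$ and all $0\le j\le K$. This is clear for $j=0$. Let $w_i^\top$ be the rows of $W_j$. Since $V$ is a seminorm that vanishes on constants, (A.2) and induction give

$$V(u^\top h_j\circ\zeta)\le\sum_i|u_i|\,V(w_i^\top h_{j-1}\circ\zeta)\le\sum_i|u_i||w_i|\,P_{j-1}V(\zeta).$$

Cauchy–Schwarz proves the claim. Applying (A.3) to each neuron of layer $j\ge1$, we obtain

$$\int_a^b|(h_j\circ\zeta)'|^2\,dt\le\tfrac23\sum_i|w_i|P_{j-1}V(\zeta)\le\tfrac23\sqrt{N_j}\,P_jV(\zeta).$$

For $k\ge j$ we have $|(h_k\circ\zeta)'|\le(P_k/P_j)|(h_j\circ\zeta)'|$. Minimizing over $j$ proves (3.1). Exhausting a line by segments gives (3.2). For the last assertion, use $\Lambda_k^2\le\sum_i|\partial_ih_k|^2$ and apply (3.1) on lines parallel to the coordinate axes. ∎

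**Lemma A.1 (Crossing).** *For $\delta\in(0,1)$ there is $C_\delta$ such that the following holds whenever $C_\delta R\le\tau\le t_0$. For $x$ in a fraction at least $1-\delta$ of $\Gamma$, the learned boundary meets $I_x=\{x+tn:|t|\le\tau\}$, and some $|t_1|\le\tau$ satisfies*

$$\Lambda_k(x+t_1n)\ge\frac{P_k}{2\tau P_L}\qquad(1\le k\le L).$$

*In particular $P_L\ge1/(2\tau)$. Moreover, (4.1) holds for every network.*

*Proof.* Let $U=\{x:p_{y^\star(x)}(x)<3/4\}$. Since $\eta_{y^\star}\ge1/M$, we have $R\ge M^{-1}\log(4/3)\,\mathbb P(X\in U)$. The density and the Jacobian of the tube coordinates are bounded below. Hence the length of $\{|t|\le t_0:x+tn\in U\}$ has mean at most $CR$ over $x\in\Gamma$. Put $C_\delta=2C/\delta$. By Markov's inequality, this length is less than $\tau$ on a fraction $1-\delta$ of $\Gamma$.

For such $x$, there is an offset in $(0,\tau)$ where $p_1\ge3/4$, and one in $(-\tau,0)$ where $p_2\ge3/4$. Between them the predicted class changes, and $\ell_1-\ell_2$ changes by at least $2\log3$. The mean value theorem gives $t_1$ with $\sqrt2\,\Lambda_L(x+t_1n)\ge(\log3)/\tau$. Thus $P_L\ge\Lambda_L(x+t_1n)\ge1/(2\tau)$. Monotonicity of $\Lambda_k/P_k$ gives the bound for all $k$.

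Finally, take $\delta=1/2$. Either $C_\delta R>t_0$, or the choice $\tau=C_\delta R$ gives $R\ge c/P_L\ge cs^{-L}$. This proves (4.1). ∎

**Proof of Theorem 3.2.** Write $\Lambda(t)=\Lambda_k(x+tn)$. Apply Lemma A.1 with $\delta/2$ and $\tau=C_{\delta/2}R$. By Theorem 3.1 in tube coordinates and Markov's inequality, $\int_{-t_0}^{t_0}\Lambda^2\le C\omega_kP_k^2/\delta$ outside a further fraction $\delta/2$ of $\Gamma$. At the remaining points,

$$\int_{-t_0}^{t_0}\Lambda^2\,dt\le\varepsilon_1\Lambda(t_1)^2,\qquad\varepsilon_1=C'(\delta)(RP_L)^2\omega_k .$$

Choose the constant in the theorem so that $\tau+2\varepsilon_1\le\varepsilon\le t_0$. The integral bound yields points $t_-\in(t_1-2\varepsilon_1,t_1)$ and $t_+\in(t_1,t_1+2\varepsilon_1)$ with $\Lambda(t_\pm)<\Lambda(t_1)$. The maximum $\Lambda_\ast\ge\Lambda(t_1)$ of $\Lambda$ on $[t_-,t_+]$ is therefore attained at an interior point $t_\ast$, and $|t_\ast|\le\varepsilon$.

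To see that this maximum is strict, put $J(t)=Dh_k(x+tn)$. The function $\det(\Lambda_\ast^2I-J(t)^\top J(t))$ is real analytic and nonzero at $t_+$, so its zeros are isolated. It vanishes wherever $\Lambda(t)=\Lambda_\ast$. ∎

## Appendix B. Proof for efficient classifiers

**Proof of Theorem 4.2.** Apply Lemma A.1 with $\delta/3$ and $\tau=C_{\delta/3}As^{-L}$. We have $\tau\le t_0$ once $s$ is large. Put $C_1=2C_{\delta/3}A$. The lemma and $P_L\le s^L$ give

$$P_L\ge s^L/C_1,\qquad\Lambda_k(x+t_1n)\ge P_k/C_1.\tag{B.1}$$

*Layer norms.* Let $z_j=\log(s_j/s)$. Then $\sum_je^{2z_j}\le L$ and $\sum_jz_j\ge-\log C_1$. Hence

$$\sum_{j=1}^L(e^{2z_j}-1-2z_j)\le2\log C_1 .$$

The function $e^{2z}-1-2z$ is nonnegative and tends to infinity as $|z|\to\infty$, so $|z_j|\le C$. On this range it is at least $cz^2$, so $\sum_jz_j^2\le C$. Cauchy–Schwarz gives (4.2). We also have $s_j\ge s/C$. By taking $s$ large, we may assume $s_j\ge\max(2,4C_1^2)$ for all $j$.

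*Typical inputs.* The density is bounded, so Theorem 3.1 gives $\mathbb E\Lambda_k(X)^2\le C\omega_kP_k^2$. Markov's inequality gives (4.3).

*Height.* Since $|\tanh''|\le1$, the chain rule gives

$$\operatorname{Lip}(Dh_j)\le P_j^2+s_j\operatorname{Lip}(Dh_{j-1})\qquad(j\le K).$$

For $j=L$ the term $P_j^2$ is absent. As all $s_j\ge2$, it follows that $\operatorname{Lip}(Dh_k)\le P_k\sum_{j=1}^KP_j\le2P_kP_K$. The segment $I_x$ has length $C_1s^{-L}\le C_1/P_L$. On it, $\Lambda_k$ therefore varies by at most $2C_1P_k/s_L\le P_k/(2C_1)$. By (B.1), $\Lambda_k\ge P_k/(2C_1)$ on all of $I_x$. This segment contains $x$ and a point of the learned boundary.

*Direction and gap.* Put $J=Dh_k(x)$ and $E=J(I-nn^\top)$. The vectors $\partial_i\phi$ form a uniformly well-conditioned basis of the tangent space, so $\|E\|^2\le C\sum_i|J\partial_i\phi|^2$. The coordinate curves of $\phi$ have $V\le C$. Applying (3.1) to them and using Fubini's theorem gives

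$$\int_\Gamma\|E\|^2\le C\omega_kP_k^2 .$$

Thus $\|E\|\le C\sqrt{\omega_k}P_k$ outside a fraction $\delta/3$ of $\Gamma$. Since $J-E$ has rank at most one, $\sigma_2(J)\le\|E\|$. If $u,v$ are leading left and right unit singular vectors, then $\sigma_1(J)(I-nn^\top)v=E^\top u$. Hence $\sin\angle(v,n)\le\|E\|/\sigma_1(J)$. The height bound now gives both assertions.

*Localization.* We have $RP_L\le A$. Since all $s_j\ge1$, we also have $R\le A/P_L\le A\omega_k$. Theorem 3.2 with $\delta/3$ gives a ridge of width $C\omega_k$. The three exceptional sets have total fraction at most $\delta$. ∎

## Appendix C. Proofs for training with weight decay

Let $\Omega'$ be the ball concentric with $\Omega$ whose radius $r_1$ is larger by one. Put $\Phi(w,b)=1+|w|^2+b^2$. The next lemma combines an integral representation of the kind used by Barron (1993) and Candès (1999) with Carathéodory's theorem. What matters is that $B$ does not grow as $\varepsilon\to0$.

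**Lemma C.1 (Approximation at bounded cost).** *Let $g\in C^\infty(\mathbb R^d)$. There are $B\ge1$ and a function $H\ge1$, with $H(\varepsilon)\le C_\kappa\varepsilon^{-\kappa}$ for every $\kappa>0$, such that for each $\varepsilon\in(0,1)$ some finite sum $\hat g(x)=\sum_ac_a\tanh(w_a^\top x+b_a)$ satisfies*

$$\sup_{\Omega'}|\hat g-g|\le\varepsilon,\qquad\sum_a|c_a|\Phi(w_a,b_a)\le B,\qquad\sum_a\Phi(w_a,b_a)\le H(\varepsilon).$$

*Proof.* After a cutoff outside $\Omega'$, we may assume that $g$ has compact support. Fourier inversion in polar coordinates gives

$$g(x)=\int_{S^{d-1}}f_u(u^\top x)\,du,\qquad f_u(t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\mathcal Fg(\rho u)e^{i\rho t}\rho^{d-1}d\rho .$$

Each derivative of $f_u$ is bounded uniformly in $u$. Multiply $f_u$ by a fixed smooth cutoff equal to one on $[-r_1,r_1]$. The representation persists on $\Omega'$, and the $f_u$ now form a bounded set of Schwartz functions.

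Let $(\chi_j)_{j\ge0}$ be a standard even dyadic partition of unity. Thus $\chi_j$ is supported in $|\xi|\le2^{j+1}$, and also in $|\xi|\ge2^{j-1}$ when $j\ge1$. The Fourier transform of $\operatorname{sech}^2$ is the smooth positive function $\Theta(\xi)=\pi\xi/\sinh(\pi\xi/2)$. Define real functions $m_{u,j}$ by

$$\mathcal Fm_{u,j}(\xi)=i\xi\,\mathcal Ff_u(\xi)\,\chi_j(\xi)/\Theta(2^{-j}\xi).$$

They have integral zero. Each of their Schwartz seminorms is $O(2^{-pj})$ for every $p$, uniformly in $u$. The functions

$$\int\tanh(2^j(t-v))\,m_{u,j}(v)\,dv\qquad\text{and}\qquad\mathcal F^{-1}(\chi_j\mathcal Ff_u)(t)$$

have the same derivative and vanish at $-\infty$, so they are equal. Summing over $j$ and integrating over $u$ gives

$$g(x)=\int\tanh(w^\top x+b)\,d\mu(w,b)\qquad(x\in\Omega'),$$

where the signed measure $\mu$ has finite absolute moments of all orders. Set $B=\max(1,\int\Phi\,d|\mu|)$.

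Fix $p$. For a suitable $\rho=C_p\varepsilon^{-1/p}\ge1$, the complement of $Z=\{|w|^2+b^2\le\rho^2\}$ has $|\mu|$-mass at most $\varepsilon/2$. The function $t\mapsto\tanh(\rho r_1t+b)$ is analytic and bounded by one on $|\operatorname{Im}t|\le\pi/(4\rho r_1)$. By Bernstein's estimate, its Chebyshev truncation of degree $D$ has error at most $C\rho e^{-cD/\rho}$ on $[-1,1]$. This is at most $\varepsilon/(4B)$ for some $D\le C\rho\log(2\rho/\varepsilon)$. Substituting $t=w^\top x/(\rho r_1)$ gives polynomials $\pi_{w,b}(x)$ of degree at most $D$. They depend continuously on $(w,b)\in Z$ and approximate $\tanh(w^\top x+b)$ on $\Omega'$ with the same error.

The vector $\big(\int_Z\pi_{w,b}\,d\mu,\int_Z\Phi\,d|\mu|\big)$ is $|\mu|(Z)$ times a point in the convex hull of the compact set $\{(\pm\pi_{w,b},\Phi(w,b)):(w,b)\in Z\}$. By Carathéodory's theorem it equals $\sum_a(c_a\pi_{w_a,b_a},|c_a|\Phi(w_a,b_a))$, with at most $(D+1)^d+2$ terms. This gives the bound $B$. The error of the resulting $\hat g$ is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. Finally,

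$$\sum_a\Phi(w_a,b_a)\le(1+\rho^2)\big((D+1)^d+2\big)\le C_p'\,\varepsilon^{-(d+3)/p}.$$

Let $H(\varepsilon)$ be the least positive integer for which the three inequalities can be met. Since $p$ is arbitrary, $H$ has the stated growth. ∎

**Proof of Proposition 5.1.** Apply Lemma C.1 to each score with $\varepsilon=1/T$, using common $B$ and $H$. We take $A_0\ge\max(2M,4q)$.

*First layer.* Put $z=\bar s^2/(2MB)$. For each score and each of its nonzero terms, use $\lceil z|c_a|\rceil$ copies of the neuron $(w_a,b_a)$. The sum of $\Phi$ over all these neurons is at most $M(zB+H)\le\bar s^2$. Hence they fit in the layer, and their weights and biases have norm at most $s$. Unused neurons in all layers have zero parameters.

Dividing $c_a$ equally among its copies gives $\hat g_i=u_i^\top h_1$ with $|u_i|^2\le B/z$. The $u_i$ have disjoint supports. With $c_0=1/(2B\sqrt M)$, each signal

$$\xi_1=c_0\bar s\,(\hat g_i-\hat g_j),\qquad i<j,$$

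is therefore a linear functional of $h_1$ of norm at most one.

*Later layers.* Put $\hat s=s/\sqrt q\ge2$ and $n_k=\lfloor N_k/q\rfloor\ge N_k/(2q)$. In layer $k\ge2$, give each pair $i<j$ a block of $n_k$ identical neurons with preactivation $\hat s\,\xi_{k-1}/\sqrt{n_k}$. The weights of the block have Frobenius norm at most $\hat s$, and

$$\xi_k=\sqrt{n_k}\tanh(\hat s\,\xi_{k-1}/\sqrt{n_k})$$

is a unit linear functional of its output. The readout adds $\hat s\,\xi_K/\sqrt2$ to $\ell_i$ and subtracts it from $\ell_j$. Every layer has norm at most $s$, so $\|\theta^\circ\|^2\le Ls^2$. The logits are

$$\ell_i=\sum_{j\ne i}F(\hat g_i-\hat g_j).$$

Here $F$ is odd, increasing and $S$-Lipschitz, with $S=c_0q^{-K/2}T/\sqrt2\le T$.

For positive signals, $\tanh t\ge t/(1+t)$ gives $1/\xi_k\le1/(\hat s\xi_{k-1})+n_k^{-1/2}$. Summing the geometric series and using (5.1), we get for $t>0$

$$\frac1{F(t)}\le\frac1{St}+\frac{2\sqrt2}{\hat s\min_{k\ge2}\sqrt{n_k}}\le\frac1{St}+\frac1{\log T}.$$

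Thus $2F(t)\ge\min(St,\log T)$.

*Risk.* Fix $x\in\Omega$, and put $i=y^\star(x)$ and $\Delta_j=g_i-g_j$. Replacing $\hat g$ by $g$ changes each logit by at most $2MS/T\le2M$. After this replacement, $\ell_i-\ell_j$ becomes

$$2F(\Delta_j)+\sum_{l\ne i,j}\big(F(g_i-g_l)-F(g_j-g_l)\big),$$

and each summand lies in $[0,S\Delta_j]$. The actual logits therefore satisfy

$$\min(S\Delta_j,\log T)-4M\le\ell_i-\ell_j\le MS\Delta_j+4M .$$

The conditional risk equals $-\log p_i+\sum_{j\ne i}\eta_j(\ell_i-\ell_j)$. We have $-\log p_i\le\sum_{j\ne i}e^{\ell_j-\ell_i}$, and $\eta_j\le e^{-S\Delta_j}$ because $\alpha\ge S$. So the conditional risk is at most $C(e^{-S\Delta(x)/2}+1/T)$. Condition 1 of Assumption 2.1 gives $\mathbb Ee^{-S\Delta(X)/2}\le C/S$. Hence $R(\theta^\circ)\le Cq^{K/2}/T$, with $C$ independent of $A_0$. Enlarging $A_0$ completes the proof. ∎

**Proof of Corollary 5.2.** Here $T=s^L$ and $\|\theta^\circ\|\le\|\theta\|$. Minimality of $\theta$ gives $R(\theta)\le R(\theta^\circ)\le A_0q^{K/2}s^{-L}$. ∎

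**Proof of Theorem 5.3.** (a) Use Proposition 5.1 with $s=s_\gamma$, so that $T=s_\gamma^L\le1/\gamma$. The growth bound on $H$ gives (5.1) for small $\gamma$. Since $\gamma s_\gamma^2=s_\gamma^{-L}$, every near-minimizer satisfies

$$\mathcal J_\gamma(\theta)\le Cs_\gamma^{-L}.\tag{C.1}$$

It follows that $R(\theta)\le Cs_\gamma^{-L}$ and $s(\theta)\le Cs_\gamma$, so $\theta$ is $C$-efficient. By (4.1), $s(\theta)\ge cs_\gamma$. Theorem 4.2 applies for small $\gamma$, and (4.2) gives $P_k\asymp s_\gamma^k$. The formulas follow by substitution.

(b) Put $\tilde s=(\gamma\sqrt N)^{-1/(K+2)}$. The assumption $N<s_\gamma^2$ gives $\tilde s>s_\gamma>\sqrt N$. Use Proposition 5.1 with $s=\tilde s$. Then

$$T=\sqrt N\,\tilde s^K=1/(\gamma\tilde s^2)\le1/\gamma ,$$

and (5.1) holds for small $\gamma$ because $N\ge\gamma^{-\nu}$. Hence $\mathcal J_\gamma(\theta)\le C/T$. This gives $R\le C/T\le C/\sqrt N$ and $s_j\le C\tilde s$ for all $j$. For $2\le k\le K$,

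$$(RP_L)^2\omega_k\le R^2\sqrt N\,P_L\frac{P_L}{P_k}\le\frac{C\sqrt N\,\tilde s^{2L-k}}{N\tilde s^{2K}}=\frac{C\tilde s^{2-k}}{\sqrt N}\le\frac C{\sqrt N}.$$

Theorem 3.2 completes the proof. ∎

**Proof of Corollary 5.4.** The proof of Theorem 5.3(a) used only (C.1), so it suffices to establish that bound. Put $\varepsilon=s_\gamma^{-L}$.

Fix a constant $C'\ge1$ and consider the ball $\|\theta\|\le C's_\gamma$. On this ball, $|h_k|\le\|\theta\|(|h_{k-1}|+1)$ gives $|h_k|\le Cs_\gamma^k$ on $\Omega$. By the chain rule, both the loss of a sample and its Lipschitz constant in $\theta$ are at most $C/\varepsilon$. The loss is nonnegative, so its variance is at most $CR/\varepsilon$. For each fixed $\theta$, Bernstein's inequality gives

$$\mathbb P\big(|\widehat R-R|>R/2+\varepsilon\big)\le2e^{-cm\varepsilon^2}\le2e^{-cd_\theta s_\gamma^4}.$$

The ball has an $\varepsilon^3$-net with at most $\exp(Cd_\theta\log s_\gamma)$ points. Therefore, with probability tending to one,

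$$|\widehat R-R|\le R/2+2\varepsilon\quad\text{throughout the ball.}\tag{C.2}$$

First use $C'=2\sqrt L$. Then $\widehat{\mathcal J}_\gamma\le C_2\varepsilon$ on the cube of side $\varepsilon^2/\sqrt{d_\theta}$ centered at the comparison network $\theta^\circ$. Every empirical near-minimizer thus has $\widehat{\mathcal J}_\gamma\le A'C_2\varepsilon$.

For the random draw, use $\widehat{\mathcal J}_\gamma\ge\gamma\|\theta\|^2$ and bound the normalizing integral below by the integral over the cube. The probability of $\widehat{\mathcal J}_\gamma>4C_2\varepsilon$ is at most

$$\frac{e^{-2\beta C_2\varepsilon}\,(2\pi/(\beta\gamma))^{d_\theta/2}}{e^{-\beta C_2\varepsilon}\,(\varepsilon^2/\sqrt{d_\theta})^{d_\theta}}\le\exp\big(-C_2\beta\varepsilon+Cd_\theta\log(d_\theta s_\gamma)\big).$$

This tends to zero because $\beta\varepsilon\ge s_\gamma^2d_\theta\log d_\theta$.

In both cases $\widehat{\mathcal J}_\gamma(\theta)\le C_3\varepsilon$, and hence $\|\theta\|\le\sqrt{C_3}\,s_\gamma$. A second use of (C.2), on this ball, gives (C.1). ∎

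## Appendix D. Proofs of sharpness

**Proof of Proposition 6.1.** For small $\gamma$ we have $N\ge s_\gamma^2$. Take $\theta^\circ$ from Proposition 5.1 with $s=s_\gamma$. Its objective is $O(s_\gamma^{-L})$. By (4.1), $\min\mathcal J_\gamma\ge cs_\gamma^{-L}$, so $\theta^\circ$ is a near-minimizer. Since $q=1$,

$$\Lambda_k=|\nabla\xi_k|=c_0s_\gamma^k\,|\nabla(\hat g_1-\hat g_2)|\prod_{j=2}^k\operatorname{sech}^2\!\big(s_\gamma\xi_{j-1}/\sqrt N\big).$$

Each argument of $\operatorname{sech}^2$ is $O(s_\gamma^k/\sqrt N)=o(1)$. The functions $\hat g_1-\hat g_2$ converge to $g$ uniformly on $\Omega'$, and their second derivatives are bounded by $2B$. By the Arzelà–Ascoli theorem, their gradients converge to $\nabla g$ uniformly on $\Omega$. ∎

**Proof of Theorem 6.2.** *Comparison.* Let $\theta'$ be the network displayed in the theorem, with the same norms $s_k$ as $\theta$ and with zero biases. Its hidden states are $\xi_k(r)e_k$, where

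$$\xi_0(r)=r,\qquad\xi_k=\sqrt{N_k}\tanh(s_k\xi_{k-1}/\sqrt{N_k}).$$

Its logit difference is $F(r)=\sqrt2s_L\xi_K(r)$.

Return to $\theta$. Fix $x$ with $r>0$, and put $u_k=\frac12(h_k(x)-h_k(\bar x))$, so that $u_0=rn$. We use two elementary facts:

- $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$. This follows from $\cosh a\cosh b\ge\cosh^2((a-b)/2)$.
- The function $t\mapsto\tanh^2\sqrt t$ is strictly concave. Its derivative at $t=z^2$ is $(\tanh z/z)\operatorname{sech}^2z$, which is strictly decreasing.

Let $w_i^\top$ be the rows of $W_k$. These facts, Jensen's inequality and Cauchy–Schwarz give

$$|u_k|^2\le\sum_i\tanh^2(w_i^\top u_{k-1})\le N_k\tanh^2\frac{|W_ku_{k-1}|}{\sqrt{N_k}}\le N_k\tanh^2\frac{s_k|u_{k-1}|}{\sqrt{N_k}}.\tag{D.1}$$

By induction $|u_k|\le\xi_k(r)$. Let $f=\ell_1-\ell_2$ and $f_o(x)=\frac12(f(x)-f(\bar x))$. Then

$$f_o(x)=\sqrt2\,e_L^\top W_Lu_K\le F(r)\le\sqrt2P_Lr\le\alpha r.\tag{D.2}$$

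Write $\psi(z)=\log(1+e^{-z})$. Symmetry and convexity give

$$R(\theta)\ge\mathbb E\,\psi(\widehat Yf_o(X))=2\,\mathbb E\big[\psi(\widehat Yf_o(X));\,r(X)>0\big].$$

The conditional risk $\eta_1\psi(z)+\eta_2\psi(-z)$ is strictly decreasing for $z\le\log(\eta_1/\eta_2)$. By (D.2), $R(\theta)\ge R(\theta')$, and equality requires $f_o=F(r)$ almost surely on $\{r>0\}$. Since $\theta$ is a minimizer and $\|\theta'\|\le\|\theta\|$, equality holds and all biases vanish.

*Rigidity.* If some $s_k$ were zero, then $\mathcal J_\gamma(\theta)=\log2+\gamma\|\theta\|^2>\mathcal J_\gamma(0)$. So all $s_k$ are positive. Choose $x$ with $r>0$ and $f_o(x)=F(r)$. Going backward through the layers, strict monotonicity forces $|u_k|=\xi_k(r)>0$ and equality throughout (D.1).

Equality in the last step of (D.1) makes each row of $W_k$ parallel to $u_{k-1}$. Equality in Jensen's inequality then gives all rows the same length. Starting from $u_0=rn$ and changing neuron signs layer by layer, we obtain $W_k=s_ke_ke_{k-1}^\top$ and $u_k=\xi_ke_k$ for $k\le K$. Equality in the first inequality of (D.2) gives $W_L=s_Le_Le_K^\top$.

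*Profile.* For $k\le K$ we now have $Dh_k=\xi_k'(r)e_kn^\top$, and

$$\Lambda_k=\xi_k'(r)=P_k\prod_{j=1}^k\operatorname{sech}^2\!\big(s_j\xi_{j-1}(r)/\sqrt{N_j}\big).$$

This is strictly decreasing in $|r|$. The $j$th argument has modulus at most $P_j|r|/\sqrt{N_j}\le|r|/\omega_k$. The inequality $\operatorname{sech}^2z\ge e^{-z^2}$ gives the lower bound in (6.1). Each $\xi_j$ is odd, concave on $r>0$ and bounded by $\sqrt{N_j}$, so $\Lambda_j\le\sqrt{N_j}/|r|$. Since $\Lambda_k/P_k\le\Lambda_j/P_j$ for $j\le k$, the upper bound follows.

*Gaussian classes.* Here $\log(\eta_1/\eta_2)=\alpha r$. For $a>0$, put

$$G(a)=\mathbb E\,\psi(a\widehat Yr(X))+\gamma L(a/\sqrt2)^{2/L}.$$

At $a=\alpha$ the first term equals the Bayes risk and has derivative zero, while the second has positive derivative. Hence $G(a)<G(\alpha)$ for some $a<\alpha$. Consider the displayed network with all $s_k=(a/\sqrt2)^{1/L}$. By dominated convergence, its objective tends to $G(a)$ as $\min_kN_k\to\infty$. On the other hand, $\|\theta\|^2\ge LP_L^{2/L}$ shows that every network with $\sqrt2P_L>\alpha$ has objective greater than $G(\alpha)$. For large widths, no such network is a minimizer. ∎
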